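# HARD THRESHOLDING AT THE ORACLE RATE DESPITE SPURIOUS MINIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $m\times n$ matrix of rank $r$ has $d=r(m+n-r)$ degrees of freedom, and in experiments normalized iterative hard thresholding (NIHT) recovers it from barely more than $d$ Gaussian measurements. We prove that although restricted isometry fails in this regime, iterative methods cannot find the matrices on which it fails. With $d/(1-\varepsilon)$ measurements, any rank $r$ matrix computed from $\mathrm{poly}(\varepsilon)\,d$ applications of the sensing operator and its adjoint has error at most $\mathrm{poly}(1/\varepsilon)$ times its residual. Over all rank $r$ matrices this ratio can reach $\exp(c/\varepsilon)$. We deduce that when the singular values decay, NIHT with backtracking converges linearly from a number of measurements arbitrarily close to the minimum. For geometric decay $d(1+r^{-c})$ measurements suffice, although the least squares objective is shown to have exponentially many spurious local minima up to $d(1+c/\log r)$ measurements.

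**Key words.** Low-rank matrix recovery, hard thresholding, restricted isometry, spurious local minima, query complexity

**AMS subject classifications.** 15A29, 15A83, 60B20, 65F10, 68Q25, 90C26

## 1. Introduction.

An object described by few parameters is usually determined by about as many measurements as it has parameters. Whether a fast algorithm can find it from so little data is a separate matter. For $m\times n$ matrices of rank $r$ the parameter count is $d:=r(m+n-r)$, which Tanner and Wei [24] call the oracle rate. We consider the recovery of a fixed such matrix $X_0$ from dense measurements

$$b_\ell=\mathcal A(X_0)_\ell=\langle A_\ell,X_0\rangle,\qquad \ell=1,\dots,p, \tag{1.1}$$

where the entries of the $A_\ell$ are independent $\mathcal N(0,1/p)$ variables. As soon as $p>d$, almost surely no other matrix of rank at most $r$ fits the data, see [10]. Algorithms are compared through the ratios

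$$\delta:=\frac{p}{mn},\qquad \rho:=\frac dp,\qquad\text{and we write}\quad \varepsilon:=1-\rho. \tag{1.2}$$

Iterative hard thresholding [13] alternates a gradient step on $\|b-\mathcal A(X)\|_2^2$ with the truncation $H_r$ of the singular value decomposition to its first $r$ terms. NIHT [24] selects the stepsize by an exact line search within the current column space. Tanner and Wei observed it to succeed up to $\rho$ between $0.85$ and $0.95$, for every $\delta$ tested.

The available theory concerns much smaller $\rho$. It typically rests on restricted isometry constants (RICs) [19], which compare $\|\mathcal A(X-X_0)\|_2$ with $\|X-X_0\|_F$ for all $X$ of rank $r$. Small RICs imply convergence [13, 24, 26] and the absence of spurious local minima [5, 17], but they require $p$ to be a large multiple of $d$.

This manuscript treats $\rho$ arbitrarily close to one. We assume throughout that

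$$m\le n,\qquad m-r\ge\beta n,\qquad 0<\varepsilon\le 1/2, \tag{1.3}$$

and $c,C$ denote positive constants that depend only on $\beta$. Since $(m-r)(n-r)\ge(1-\delta)mn$, one may take $\beta=(1-\delta)m/n$. Every fixed aspect ratio and every $\delta<1$ is therefore covered, including ranks proportional to $n$.

The main idea is to ask for restricted isometry only on the matrices that an algorithm can find.

**Definition 1.1 ($K$-query algorithm).** *A $K$-query algorithm receives $b$ and otherwise accesses $\mathcal A$ only through at most $K$ products $\mathcal A(W)$ or $\mathcal A^*(y)$. Each argument, and the output, may be any measurable function of $b$, of the earlier answers, and of data independent of $\mathcal A$, including $X_0$ itself.*

No continuity is assumed, and the computation between products is unlimited.

**THEOREM 1.2.** *There is $C$ with the following property. Let $X_0\ne0$, let $1\le K\le\varepsilon^Cd$, and let $X$ be the output, of rank at most $r$, of a $K$-query algorithm. With probability at least $1-\exp(-\varepsilon^Cd)$,*

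$$\|X-X_0\|_F\le\varepsilon^{-C}\,\|b-\mathcal A(X)\|_2+\exp(-d)\,\|X_0\|_F. \tag{1.4}$$

The number of products allowed is a fixed fraction of the number $p$ that reveals $\mathcal A$ completely. This is long enough to follow NIHT until it converges. We analyse Algorithm 1, which is the method of [24] with the addition of step 4. That step acts only when the residual fails to decrease sufficiently, and is a safeguard of the kind used for sparse vectors in [6].

---

**Algorithm 1** NIHT with backtracking

**Input:** $b$, $\mathcal A$, $r$. Set $X^0=H_r(\mathcal A^*(b))$ and $f(X)=\|b-\mathcal A(X)\|_2^2$.

**For** $j=0,1,2,\dots$

1. Set $G^j=\mathcal A^*(b-\mathcal A(X^j))$, and let $P_U^j$ project onto the first $r$ left singular vectors of $X^j$.
2. Set $\mu=\|P_U^jG^j\|_F^2/\|\mathcal A(P_U^jG^j)\|_2^2$, or $\mu=1$ if the denominator vanishes.
3. Set $X^{j+1}=H_r(X^j+\mu G^j)$.
4. If $f(X^{j+1})>f(X^j)-\frac1{100}\|X^{j+1}-X^j\|_F^2$, replace $\mu$ by $\min(\mu,1)/2$ and return to step 3.

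---

For $X_0$ with singular values $\sigma_1\ge\dots\ge\sigma_r>0$, let $\kappa:=\sigma_1/\sigma_r$ and

$$s(X_0):=\max_{j\le r}\ \frac{\sigma_j+\dots+\sigma_r}{\sigma_j}. \tag{1.5}$$

This measures how many singular values share one scale. It equals $r$ for a flat spectrum, and is at most $1/(1-a)$ if $\sigma_{i+1}\le a\sigma_i$ for all $i$.

**THEOREM 1.3.** *There is $C$ such that, if $X_0$ has rank $r$ and $\log(3\kappa)\le\varepsilon^Cd$, the iterates of Algorithm 1 satisfy the following with probability at least $1-\exp(-\varepsilon^Cd)$.*

*(i) If $s(X_0)\le\varepsilon^Cr$, then for all $j\ge0$,*

$$\|X^j-X_0\|_F\le\varepsilon^{-C}(1-\varepsilon^C)^j\,\|X_0\|_F.$$

*(ii) Whatever the value of $s(X_0)$, if $\|b-\mathcal A(X^j)\|_2\le\varepsilon^C\sqrt r\,\sigma_r$ for some $j\le\varepsilon^Cd$, then the iterates converge linearly to $X_0$.*

Neither theorem reflects a property of all rank $r$ matrices, as the next result shows.

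**THEOREM 1.4.** *There are $c,C$ with the following property. Let $X_0$ have rank $r$, put $\chi:=\|X_0\|_F^2/(r\sigma_1^2)$, and suppose that*

$$n^{-1/8}\le\varepsilon\le \frac{c}{\log(2/\chi)}.$$

*With probability tending to one as $n\to\infty$, $f$ has at least $\exp(cd)$ local minimizers $X$ on the set of matrices of rank at most $r$ that satisfy*

$$\|X-X_0\|_F\ge\tfrac12\|X_0\|_F,\qquad \|b-\mathcal A(X)\|_2\le C\big(\exp(-c/\varepsilon)+n^{-1/3}\big)\|X_0\|_F.$$

*Algorithm 1 started at any of them does not converge to $X_0$.*

Thus the worst ratio of error to residual is exponential in $1/\varepsilon$, while the worst ratio that an algorithm can exhibit is polynomial. The ranges of Theorems 1.3(i) and 1.4 overlap widely. For instance, the bounds $s(X_0)\le1/(1-a)$, $\log\kappa\le r\log(1/a)$, $d\ge r^2$ and $\chi\ge1/r$ give the following.

**COROLLARY 1.5.** *Fix $a\in(0,1)$, let $\sigma_i(X_0)=a^i$ for $i\le r$, and let $r^{-c}\le1-\rho\le c/\log r$. With probability tending to one as $r\to\infty$, the objective has $\exp(cd)$ spurious local minima, and Algorithm 1 nevertheless converges linearly to $X_0$.*

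Sections 2, 3 and 4 prove Theorems 1.2, 1.3 and 1.4 respectively. Section 5 compares the results and methods with earlier work, and Section 6 states what remains unproved.

## 2. Restricted isometry along an algorithm.

In the proofs $|W|$, $\|W\|$ and $\|W\|_*$ are the Frobenius, spectral and nuclear norms. For $U,V$ with $j$ orthonormal columns put

$$P_NW:=(I-UU^*)W(I-VV^*),\qquad P_TW:=W-P_NW.$$

The range $T=T(U,V)$ of $P_T$ has dimension $d_j:=j(m+n-j)$, and its elements have rank at most $2j$. By (1.3), $rn\le d<p\le4rn$.

We use the inequalities of Chevet and Gordon together with Gaussian concentration [11, 16, 25]. Let $w(\cdot)$ denote Gaussian width, and let $\Gamma$ have $k$ rows of independent $\mathcal N(0,1/p)$ entries. For sets $\mathcal S,\mathcal S'$ contained in centred balls of radii $R,R'$, each of the following holds with probability at least $1-\exp(-u^2/2)$:

$$\sup_{W\in\mathcal S,\ y\in\mathcal S'}\langle y,\Gamma W\rangle\le\frac{R'w(\mathcal S)+Rw(\mathcal S')+uRR'}{\sqrt p}, \tag{2.1}$$

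$$\inf_{W\in\mathcal S}\|\Gamma W\|_2\ge\frac{\sqrt{k-1}-w(\mathcal S)-u}{\sqrt p}\qquad\text{if $\mathcal S$ lies in the unit sphere.} \tag{2.2}$$

The nuclear unit ball has width at most $2\sqrt n$. Hence (2.1) gives, with probability at least $1-\exp(-p)$,

$$\|\mathcal A(W)\|_2^2\le L|W|^2\quad\text{whenever }\operatorname{rank}W\le3r,\qquad L:=36. \tag{2.3}$$

Since $\varepsilon\le1/2$, constant factors can be absorbed into powers of $\varepsilon$. The hypotheses of Theorems 1.2 and 1.3 imply $d\ge\varepsilon^{-C}$, with $C$ chosen last. So if $\zeta$ is a power of $\varepsilon$ fixed beforehand, then $\zeta^2d\ge\sqrt d$, and factors polynomial in $d$ are absorbed by $\exp(-c\zeta^2d)$.

### 2.1. A scale at which the rank constraint is nearly linear.

Let $\operatorname{rank}_\lambda(X)$ be the number of singular values of $X$ exceeding $\lambda$. The singular values near $\lambda$ are counted by

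$$h_\lambda(X):=\sum_{i:\,\sigma_i(X)>0}\min\Big(\frac{\sigma_i(X)}\lambda,\frac\lambda{\sigma_i(X)}\Big).$$

The first lemma describes $X$ in terms of an approximation $Y$. Up to a remainder controlled in nuclear norm, $X$ lies in an affine space that depends only on $Y$ and on one integer.

**LEMMA 2.1.** *Let $\operatorname{rank}X\le r$, let $Y$ be any matrix, and let $\lambda>0$. Split the singular value decomposition of $X-Y$ as $\Delta'+\Delta''$, where $\Delta''$ carries the singular values exceeding $\lambda$. Let $j=\operatorname{rank}_{2\lambda}(Y)$, and form $T$ from the first $j$ singular vectors of $Y$. Then $X=H_j(Y)+P_T\Delta'+W$, where*

$$j\le\operatorname{rank}_\lambda(X)+\frac{|\Delta''|^2}{\lambda^2},\qquad \|W\|_*\le\frac{10|\Delta''|^2}{\lambda}+9\lambda h_\lambda(X).$$

*Moreover $|X-H_j(Y)|\le2|X-Y|+2\lambda\sqrt r$.*

*Proof.* Let $l=\operatorname{rank}\Delta''$, so that $l\le|\Delta''|^2/\lambda^2$ and $\|\Delta''\|_*\le|\Delta''|^2/\lambda$. Split $X=X_1+X_2$, where $X_1$ carries the singular values exceeding $\lambda$. Then $Y=(X_1-\Delta'')+(X_2-\Delta')$, and the second term has spectral norm at most $2\lambda$. This proves the bound on $j$.

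Put $D=\Delta'+Y-H_j(Y)$. Then $\|D\|\le3\lambda$, $X=H_j(Y)+D+\Delta''$, and $W=P_ND+\Delta''$. We have $X_1=XX_1^\dagger X$, and each of the two projections in $P_N$ annihilates $H_j(Y)$. Therefore

$$P_ND=P_NX-P_N\Delta''=P_N\big[(D+\Delta'')X_1^\dagger(D+\Delta'')+X_2-\Delta''\big].$$

This differs by a matrix of rank at most $3l$ from $P_N[DX_1^\dagger D+X_2]$, whose nuclear norm is at most

$$9\lambda^2\|X_1^\dagger\|_*+\|X_2\|_*\le9\lambda h_\lambda(X).$$

The first $3l$ singular values of $P_ND$ are at most $3\lambda$. By Weyl's inequality the others sum to at most $9\lambda h_\lambda(X)$. This proves the bound on $W$.

Finally, the singular values of $Y-H_j(Y)$ are at most $2\lambda$, and those after the first $r$ have Euclidean norm at most $|X-Y|$. This gives the last claim. ∎

Singular values far below $\lambda$ reduce the dimension of $T$, while those near $\lambda$ enlarge $W$. The second lemma finds a scale at which the net cost is less than the surplus of measurements.

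**LEMMA 2.2.** *For every $C_1\ge1$ there is $C_2$ such that, for every $X$ of rank at most $r$ and every $\lambda_0>0$, some $\lambda\in[\varepsilon^{C_2}\lambda_0,\lambda_0]$ satisfies*

$$\frac{d_{j'}}p+C_1\frac{h_\lambda(X)}r\le1-\frac\varepsilon2,\qquad j':=\operatorname{rank}_\lambda(X). \tag{2.4}$$

*Proof.* Let $F(\lambda)=\varepsilon r+\sum_{i\le r}\lambda/(\lambda+\sigma_i(X))$. Then

$$\varepsilon r\le F\le2r,\qquad \lambda F'(\lambda)\ge\tfrac14h_\lambda(X),\qquad F(\lambda)\le\varepsilon r+r-j'+h_\lambda(X).$$

Put $c_0=\beta/(16C_1)$. The total increase of $\log F$ is at most $\log(2/\varepsilon)$. By the mean value theorem in the variable $\log\lambda$, some $\lambda\in[(\varepsilon/2)^{1/c_0}\lambda_0,\lambda_0]$ has $\lambda F'\le c_0F$. At this $\lambda$,

$$C_1h_\lambda(X)\le8c_0C_1(\varepsilon r+r-j')=\tfrac\beta2(\varepsilon r+r-j').$$

Also $d-d_{j'}=(r-j')(m+n-r-j')\ge2\beta n(r-j')$, so $d_{j'}/p\le1-\varepsilon-\beta(r-j')/(2r)$. Adding the two bounds gives (2.4). ∎

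### 2.2. Proof of Theorem 1.2.

The proof follows the distance from $E=X-X_0$ to the span of the first $k$ queries. This distance falls from $|E|$ to zero as $k$ increases. We show that it cannot cross the scale given by Lemma 2.2 unless $\|\mathcal A(E)\|_2$ is large.

Normalize $|X_0|=1$. Let $\theta=1/64$ and $C_1=54/\theta$, take $C_2$ from Lemma 2.2, and let $\zeta=\varepsilon^{C_3}$ with $C_3$ large in terms of $C_2$. It suffices to prove that, with the stated probability,

$$\|\mathcal A(E)\|_2\ge\zeta|E|\qquad\text{if }\ \exp(-d)\le|E|\le\exp(d). \tag{2.5}$$

Indeed, smaller errors satisfy (1.4) trivially. If $|E|>\exp(d)$, apply (2.5) to the algorithm that outputs $\exp(d/2)X/|X|$ instead. With (2.3) this gives $\|\mathcal A(X)\|_2\ge\zeta|X|/2$, and hence $\|\mathcal A(E)\|_2\ge\zeta|E|/4$.

*Step 1: revealing the operator.* Count $\mathcal A(X_0)$ as the first product and append $\mathcal A(E)$ as the last. We maintain subspaces $\mathcal H\subset\mathbb R^{m\times n}$ and $\mathcal U\subset\mathbb R^p$, initially zero, with three properties:

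- $\mathcal A$ has been revealed on $\mathcal H$, and $\mathcal A^*$ on $\mathcal U$.
- $\mathcal A(\mathcal H)\subset\mathcal U$.
- Given the past, the block of $\mathcal A$ from $\mathcal H^\perp$ to $\mathcal U^\perp$ has independent $\mathcal N(0,1/p)$ entries.

To answer $\mathcal A^*(y)$, reveal the corresponding row of this block and add $y$ to $\mathcal U$.

To answer $\mathcal A(W)$ with $W\notin\mathcal H$, extend the orthonormal basis of $\mathcal H$ by a matrix $Q_i$, so that $W\in\mathcal H_i:=\operatorname{span}(Q_1,\dots,Q_i)$. Reveal the component of $\mathcal A(Q_i)$ in $\mathcal U^\perp$, and write it as $\alpha_iu_i$ with $\alpha_i\ge0$ and $\|u_i\|_2=1$. Then also reveal $\mathcal A^*(u_i)$ and add $u_i$ to $\mathcal U$. Since $u_i\perp\mathcal A(\mathcal H_{i-1})$,

$$\mathcal A^*(u_i)=\alpha_iQ_i+Z_i,$$

where $Z_i$ is conditionally Gaussian on $\mathcal H_i^\perp$ with covariance $I/p$. Both operations preserve the three properties. Append further products if necessary, so that there are exactly $\bar K=K+2$ matrices $Q_i$.

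With auxiliary independent $\mathcal N(0,1/p)$ variables $\gamma_{il}$, set

$$G_i:=Z_i+\sum_{l\le i}\gamma_{il}Q_l,\qquad \Gamma_kW:=\big(\langle G_i,W\rangle\big)_{k<i\le\bar K}.$$

Given everything revealed before it, $G_i$ has independent $\mathcal N(0,1/p)$ entries. The matrix $Q_{k+1}$ is chosen before $G_{k+1}$ is revealed. Hence $\Gamma_k$ is a Gaussian operator *independent of* $Q_1,\dots,Q_{k+1}$.

Each $p\alpha_i^2$ is conditionally chi-square, with between $p-2\bar K$ and $p$ degrees of freedom. So outside an event of probability $\exp(-c\zeta^2p)$, all $|\alpha_i-1|\le\zeta$ and the triangular matrix $(\gamma_{il})$ has norm at most $\zeta$. Now

$$\langle u_i,\mathcal A(E)\rangle=\alpha_i\langle Q_i,E\rangle+\langle G_i,E\rangle-\sum_{l\le i}\gamma_{il}\langle Q_l,E\rangle.$$

The $u_i$ are orthonormal and $E\in\mathcal H_{\bar K}$. Taking Euclidean norms over $i>k$ gives

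$$e_k:=\operatorname{dist}(E,\mathcal H_k)\le\|\mathcal A(E)\|_2+\|\Gamma_kE\|_2+2\zeta|E|. \tag{2.6}$$

*Step 2: uniform bounds on $\Gamma_k$.* Apply (2.1) to the set $\{W:\|W\|_*/\sqrt r+\zeta|W|\le1\}$, which has radius at most $1/\zeta$ and width at most $2\sqrt p$. With failure probability at most $\exp(-c\zeta^2p)$,

$$\|\Gamma_kW\|_2\le3\|W\|_*/\sqrt r+3\zeta|W|\qquad\text{for all }k\text{ and }W. \tag{2.7}$$

For each $k<\bar K$ and each power of two $R\in[\exp(-d),2\exp(d)]$, let $\mathcal N_{k,R}$ be a $\zeta R$-net of the ball of radius $R$ in $\mathcal H_{k+1}$. We fix it in the coordinates $Q_1,\dots,Q_{k+1}$, with at most $(3/\zeta)^{\bar K}$ points.

Let $Y\in X_0+\mathcal N_{k,R}$ and $0\le j\le m$, and form $T$ from the first $j$ singular vectors of $Y$. Both $T$ and $H_j(Y)$ are independent of $\Gamma_k$. By (2.1), with failure probability at most $2\exp(-c\zeta^2p)$,

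$$\|\Gamma_kP_T\|\le\sqrt{d_j/p}+\zeta,\qquad \|\Gamma_k(H_j(Y)-X_0)\|_2\le\zeta|H_j(Y)-X_0|. \tag{2.8}$$

If the constant in the theorem is large, $\bar K\log(3/\zeta)$ is a small fraction of $\zeta^2p$. A union bound then gives (2.8) for all $k,R,Y,j$ simultaneously.

*Step 3: the crossing.* Choose $R$ with $R/2<|E|\le R$. Take $\lambda$ from Lemma 2.2 with $\lambda_0=R/\sqrt r$, and set $t=\theta\lambda\sqrt r$. Then $\theta\varepsilon^{C_2}R\le t<|E|$. As $e_0=|E|$ and $e_{\bar K}=0$, some $k$ satisfies

$$e_k>t\ge e_{k+1}.$$

There is thus $Y\in X_0+\mathcal N_{k,R}$ with $|X-Y|\le t+\zeta R$. Lemma 2.1 gives

$$E=(H_j(Y)-X_0)+P_T\Delta'+W,$$

and each of the three terms has Frobenius norm at most $5R$. By (2.7) and (2.8),

$$\|\Gamma_kE\|_2\le\sqrt{d_j/p}\,|\Delta'|+3\|W\|_*/\sqrt r+C\zeta R.$$

The bound on $j$ in Lemma 2.1 gives $d_j\le d_{j'}+2n|\Delta''|^2/\lambda^2$. Using $xy\le tx^2/2+y^2/(2t)$ and $p\ge rn$, we obtain

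$$\sqrt{d_j/p}\,|\Delta'|\le\frac t2\,\frac{d_{j'}}p+\frac{|\Delta'|^2}{2t}+\frac{\theta^2|\Delta''|^2}t.$$

The bound on $W$ gives

$$\frac{3\|W\|_*}{\sqrt r}\le\frac{30\theta|\Delta''|^2}t+\frac t2\,\frac{C_1h_\lambda(X)}r.$$

Since $\theta^2+30\theta\le1/2$ and $|\Delta'|^2+|\Delta''|^2=|X-Y|^2$, it follows from (2.4) that

$$\|\Gamma_kE\|_2\le\frac{(t+\zeta R)^2}{2t}+\frac t2\Big(1-\frac\varepsilon2\Big)+C\zeta R\le\Big(1-\frac\varepsilon4\Big)t+C\zeta R.$$

Insert this in (2.6) and use $e_k>t$. Then $\|\mathcal A(E)\|_2\ge\varepsilon t/4-C\zeta R\ge\zeta R$, provided $C_3$ is large enough. This proves (2.5). ∎

The large exponent comes only from the search for a scale. If $\sqrt r\,\sigma_r(X)\ge|E|$, then $\lambda=c\varepsilon R/\sqrt r$ satisfies (2.4), and Step 3 gives $\|\mathcal A(E)\|_2\ge c\varepsilon^2|E|$.

## 3. Convergence of NIHT.

An iteration that makes little progress ends at an approximate fixed point of hard thresholding. We rule out such points far from $X_0$ by Theorem 1.2 and the decay of the spectrum. Near $X_0$ we rule them out by a uniform argument, valid for every spectrum and every number of iterations.

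### 3.1. The normal component of the error.

**LEMMA 3.1.** *Let $X,X'$ have rank at most $r$. Let $U,V$ have $r$ orthonormal columns, whose spans contain the column and row spaces of $X$. Then*

$$\max\big(\sigma_r(X),\sigma_r(X')\big)\,\|P_NX'\|_*\le|X-X'|^2.$$

*If $X'$ has rank $r$, then also $\|P_NX'\|_*\le2\sqrt{s(X')}\,|X-X'|$.*

*Proof.* If $\nu\in T^\perp$ and $\|\nu\|\le\sigma_r(X)$, then $X$ is a best rank $r$ approximation of $X+\nu$. So $|X+\nu-X'|^2\ge|\nu|^2$, that is, $2\langle\nu,X'\rangle\le|X-X'|^2$. Maximizing over $\nu$ proves the bound involving $\sigma_r(X)$.

Write $X'=\sum\sigma_i'u_iv_i^*$ and put $x_i=\sigma_i'\|(I-UU^*)u_i\|_2\|(I-VV^*)v_i\|_2$. Then $x_i\le\sigma_i'$ and $\|P_NX'\|_*\le\sum x_i$. By Cauchy–Schwarz,

$$\sum\sigma_i'x_i\le|(I-UU^*)X'|\,|X'(I-VV^*)|\le|X-X'|^2.$$

This proves the bound involving $\sigma_r(X')$. Splitting the sum according to whether $\sigma_i'>\lambda$ gives $\sum x_i\le|X-X'|^2/\lambda+s(X')\lambda$. Optimizing $\lambda$ proves the last claim. ∎

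In this section $\zeta=c\varepsilon^4$ for a sufficiently small $c$, and

$$\Lambda:=\zeta^{-3},\qquad \ell:=\lfloor\zeta^2r\rfloor.$$

Let $U_0,V_0$ hold the singular vectors of $X_0$. Call $T(U,V)$ *close* if $U,V$ have $r$ columns and both $|UU^*-U_0U_0^*|$ and $|VV^*-V_0V_0^*|$ are at most $\sqrt{2r}/\Lambda$. This allows a small fraction of the singular directions to be entirely wrong.

**LEMMA 3.2.** *With probability at least $1-\exp(-c\zeta^2p)$, for every close $T$ and every $E$ of rank at most $2r$ with $\|P_NE\|_*\le\zeta\sqrt r|E|$,*

$$\|\mathcal A(E)\|_2\ge\frac\varepsilon4|E|,\qquad |H_\ell(P_TE)|\le C\varepsilon^{-2}\big(|P_T\mathcal A^*\mathcal A(E)|+\zeta|E|\big), \tag{3.1}$$

*where $C$ is an absolute constant.*

*Proof.* First fix $T$, and consider the larger set of unit matrices $E$ with $\|P_NE\|_*\le17\zeta\sqrt r$. Its width is at most $\sqrt d+34\zeta\sqrt p$, and $1-\sqrt\rho\ge\varepsilon/2$. So (2.2) with $u=\zeta\sqrt p$ gives the first inequality. In particular, the restriction $\mathcal A_T$ of $\mathcal A$ to $T$ satisfies $\|\mathcal A_T^\dagger\|\le4/\varepsilon$.

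For the second inequality write

$$P_TE=(\mathcal A_T^*\mathcal A_T)^{-1}P_T\mathcal A^*\mathcal A(E)-\mathcal A_T^\dagger\mathcal A(P_NE).$$

The first term has norm at most $16\varepsilon^{-2}|P_T\mathcal A^*\mathcal A(E)|$. We test the second against unit matrices $W$ of rank at most $\ell$, conditionally on $\mathcal A_T$. The vectors $(\mathcal A_T^\dagger)^*P_TW$ form a set of radius at most $4/\varepsilon$ and width at most $8\zeta\sqrt p/\varepsilon$. The matrices $P_NE$ form a set of radius at most one and width at most $34\zeta\sqrt p$. The restriction of $\mathcal A$ to $T^\perp$ is independent of $\mathcal A_T$. So (2.1), with $u=\zeta\sqrt p$, bounds all the pairings by $C\zeta/\varepsilon$.

To make this uniform in $T$, observe that $UU^*-U_0U_0^*$ is within $\zeta$, in spectral norm, of a matrix of norm at most one and rank at most $l=\lfloor2\zeta^4r\rfloor$. Such a matrix is a product of two contractions with inner dimension $l$. These matrices therefore have a spectral $\zeta$-net of size at most $(5/\zeta)^{2ln}$. The same holds for $V$. The pairs of projections of close spaces thus have a spectral $4\zeta$-net, consisting of such pairs, of size at most $\exp(8\zeta^4p\log(5/\zeta))$. A union bound gives the inequalities at all net points.

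If $T'$ is the net point near $T$, then $\|P_T-P_{T'}\|\le8\zeta$. The matrix $(P_T-P_{T'})E$ has rank at most $4r$, so $\|P_{N'}E\|_*\le17\zeta\sqrt r|E|$. For a unit $W\in T'$, the matrix $P_NW$ has rank at most $2r$ and norm at most $8\zeta$. Hence (2.3) gives

$$|P_{T'}\mathcal A^*\mathcal A(E)|\le|P_T\mathcal A^*\mathcal A(E)|+8L\zeta|E|.$$

So (3.1) passes from $T'$ to $T$. ∎

### 3.2. Proof of Theorem 1.3.

Work on the events of (2.3) and Lemma 3.2. Write $f_j=f(X^j)$ and $D=X^{j+1}-X^j$.

*The stepsize.* Optimality of $H_r$ gives $|D-\mu G^j|\le|\mu G^j|$, hence

$$f_{j+1}=f_j-2\langle G^j,D\rangle+\|\mathcal A(D)\|_2^2\le f_j-(1/\mu-L)|D|^2.$$

So every $\mu\le1/(2L)$ is accepted. The first trial has $\mu\ge1/L$, so the accepted stepsize is at least $1/(4L)$, and an iteration uses at most ten products.

Let $C_0$ be the constant of Theorem 1.2 and put $J=\lfloor\varepsilon^{C_0}d/20\rfloor$. Apply that theorem to each of $X^0,\dots,X^J$, halting the algorithm should it exceed its budget. Put $R_0=\sqrt r\,\sigma_r/\Lambda$. The assumption on $\kappa$ gives $\exp(-d)|X_0|\le R_0/4$, so we may assume that

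$$|X^j-X_0|\le\varepsilon^{-C_0}\sqrt{f_j}+R_0/4\qquad(j\le J). \tag{3.2}$$

*Approximate fixed points.* Put $X=X^{j+1}$, $E=X_0-X$ and $\sigma=\sigma_r(X)$, and suppose $E\neq0$. Form $T=T(U,V)$ from the $r$ singular vectors retained in step 3. The discarded part $\nu=G^j-D/\mu$ lies in $T^\perp$, and $\|\nu\|\le4L\sigma$. Since $\mathcal A^*\mathcal A(E)=\nu+D/\mu-\mathcal A^*\mathcal A(D)$,

$$|\langle\mathcal A^*\mathcal A(E)-\nu,W\rangle|\le\omega|W|\quad\text{if }\operatorname{rank}W\le2r,\qquad\omega:=5L|D|. \tag{3.3}$$

In particular,

$$|P_T\mathcal A^*\mathcal A(E)|\le\omega,\qquad \|\mathcal A(E)\|_2^2\le\omega|E|+\langle\nu,P_NE\rangle. \tag{3.4}$$

*The near case:* $\Lambda|E|\le\sqrt r\max(\sigma,\sigma_r)$. We have

$$|UU^*-U_0U_0^*|^2=2|(I-UU^*)U_0|^2=2|(I-U_0U_0^*)U|^2\le\frac{2|E|^2}{\max(\sigma,\sigma_r)^2},$$

and likewise for $V$, so $T$ is close. By Lemma 3.1, $\|P_NE\|_*\le\sqrt r|E|/\Lambda$. Thus (3.1) applies.

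The nonzero singular values of $X+P_NE$ are those of $X$ together with those of $P_NE$. This matrix also equals $X_0-P_TE$. Weyl's inequality therefore gives

$$\min\big(\sigma,\sigma_i(P_NE)\big)\le\sigma_{r+i}(X_0-P_TE)\le\sigma_i(P_TE). \tag{3.5}$$

Split the singular value decomposition of $P_NE=P_NX_0$ as $E'+E''$, where $E'$ contains the terms with $i\le\ell$ and $\sigma_i(P_NE)\ge\sigma$. For these terms (3.5) gives $\sigma\le\sigma_i(P_TE)$, so

$$\langle\nu,E'\rangle\le4L\sigma\|E'\|_*\le4L|H_\ell(P_TE)|\,|E|.$$

The other terms with $i\le\ell$ have $\sigma_i(P_NE)\le\sigma_i(P_TE)$. The terms with $i>\ell$ have total Frobenius norm at most $\|P_NE\|_*/\sqrt{\ell+1}\le\zeta^2|E|$. By (2.3) and (3.3),

$$\langle\nu,E''\rangle\le(L|E|+\omega)|E''|\le L|E|\big(|H_\ell(P_TE)|+\zeta^2|E|\big)+\omega|E|.$$

Combining these bounds with (3.1) and (3.4) yields

$$\frac{\varepsilon^2}{16}|E|^2\le C\varepsilon^{-2}(\omega+\zeta|E|)|E|.$$

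By the choice of $\zeta$, we conclude that $\omega\ge c\varepsilon^4|E|$.

*The far case:* $\Lambda|E|>\sqrt r\max(\sigma,\sigma_r)$. Here assume that $j<J$ and $s(X_0)\le\varepsilon^Cr$. Since $|E|>R_0$, (3.2) gives $\|\mathcal A(E)\|_2\ge\varepsilon^{C_0}|E|/2$. Lemma 3.1 gives

$$\langle\nu,P_NE\rangle\le8L\sigma\sqrt{s(X_0)}\,|E|\le8L\Lambda\sqrt{s(X_0)/r}\;|E|^2.$$

For large $C$ the right side is at most $\varepsilon^{2C_0}|E|^2/8$. Then (3.4) gives $\omega\ge\varepsilon^{2C_0}|E|/8$.

*Contraction.* By step 4, $f_j-f_{j+1}\ge|D|^2/100=\omega^2/(50L)^2$, and by (2.3), $f_{j+1}\le L|E|^2$. So in both cases, and trivially if $E=0$,

$$f_{j+1}\le(1-\varepsilon^{C'})f_j,\qquad |X^{j+1}-X_0|\le\varepsilon^{-C'}\sqrt{f_{j+1}}. \tag{3.6}$$

Here $C'$ does not depend on the constant $C$ of the theorem.

*Trapping.* Suppose that

$$|X^j-X_0|\le R_0/2\quad\text{and}\quad\sqrt{f_j}\le\varepsilon R_0/20. \tag{3.7}$$

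Then $|D|\le10\sqrt{f_j}\le R_0/2$, so $X^{j+1}$ is in the near case. By (3.1), $|X^{j+1}-X_0|\le4\sqrt{f_{j+1}}/\varepsilon\le R_0/5$. Hence (3.7) persists, and (3.6) holds at all later iterations, including those beyond $J$.

By (3.2), condition (3.7) holds as soon as $j\le J$ and $\sqrt{f_j}\le\varepsilon^{C_0}R_0/20$. This proves (ii).

Under the hypothesis of (i), (3.6) holds for all $j<J$. By (2.3), $|X^0|\le L|X_0|$, so $\sqrt{f_0}$ is at most a constant multiple of $|X_0|\le\kappa\Lambda R_0$. For large $C$, the assumption $\log(3\kappa)\le\varepsilon^Cd$ then gives $\sqrt{f_J}\le\varepsilon^{C_0}R_0/20$. Thus (3.6) holds for every $j$, which proves (i). ∎

## 4. Spurious local minima.

The manifold of rank $r$ matrices curves away from its tangent spaces. Two of its points are therefore less likely to be correlated than two points of a linear space of the same dimension. This gain lets a second moment argument find almost exact solutions even when $p>d$. In this section $n$ is large, and $T(Y)$ and $P_{N(Y)}$ refer to the singular vectors of a rank $r$ matrix $Y$.

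### 4.1. Correlations between random low rank matrices.

Let $\pi$ be the normalized Riemannian volume on the rank $r$ matrices of unit Frobenius norm.

**LEMMA 4.1.** *Let $Y$ have law $\pi$, and let $M$ be a fixed matrix with $|M|=1$.*

*(a) With probability tending to one, $c/\sqrt r\le\sigma_r(Y)\le\sigma_1(Y)\le C/\sqrt r$.*

*(b) $\pi\{|P_{N(Y)}M|\le\beta/2\}\le C\exp(-cn/\|M\|^2)$.*

*(c) If $\|M\|$ satisfies the upper bound in (a), $x\ge0$, and $1-x^2\ge C/d$, then*

$$\pi\{\langle Y,M\rangle\ge x\}\le(1-x^2)^{d/2}\exp(-cdx^2).$$

*Proof.* Let $X$ have density proportional to $\exp(-|X|^2/2)$ with respect to volume on the rank $r$ manifold. Then $X=\xi Y$, where $\xi$ is an independent chi variable with $d$ degrees of freedom. The singular vectors of $X$ are Haar distributed. Its singular values have density proportional to

$$\prod_i\sigma_i^{m+n-2r}\exp(-\sigma_i^2/2)\prod_{i<l}|\sigma_i^2-\sigma_l^2|,$$

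which is also the density for a standard Gaussian matrix of size $r\times(m+n-r)$. Since $\sqrt{m+n-r}-\sqrt r\ge c\sqrt n$, (a) follows from the usual bounds on extreme singular values [25].

For (b), $\mathbb E|P_{N(Y)}M|^2=(m-r)(n-r)/(mn)\ge\beta^2$. Moreover $|P_{N(Y)}M|$ is a $\sqrt2\|M\|$-Lipschitz function of a Haar element of $SO(m)\times SO(n)$. On this group, a 1-Lipschitz function deviates from its mean by $u$ with probability at most $2\exp(-cmu^2)$ [18]. This gives (b).

For (c), let $\Psi(\theta)=\log\mathbb E\exp(\theta\langle X,M\rangle)$, and let $\mathbb E_\theta$ denote the corresponding tilted expectation. The rank $r$ manifold has zero mean curvature [15, Theorem 1.1]. Equivalently, the tangential part $P_TM$ of a constant vector field is divergence free. Integrate this field against the gradient of $\exp(\theta\langle X,M\rangle-|X|^2/2)$. As $X\in T(X)$, we obtain

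$$\Psi'(\theta)=\mathbb E_\theta\langle X,M\rangle=\theta\big(1-\mathbb E_\theta|P_NM|^2\big). \tag{4.1}$$

There is no boundary term. A cutoff at $\sigma_r(X)\asymp u$ has gradient $O(1/u)$, supported on a set of weighted volume $O(u^{m+n-2r+1})=o(u)$.

By (4.1), $0\le\Psi(\theta)\le\theta^2/2$. Cauchy–Schwarz then bounds the tilted probability of an event by $\exp(\theta^2)$ times the square root of its original probability. With (b), this gives $\mathbb E_\theta|P_NM|^2\ge\beta^2/8$ for $\theta^2\le cd$. Integrating (4.1),

$$\Psi(\theta)\le\theta^2/2-c\min(\theta^2,d)\qquad(\theta\ge0).$$

Put $v=(1-x^2)^{-1/2}$ and $\theta=xv\,\mathbb E\xi$. Changing the law of $\xi$ to that of $v\xi$ and using Jensen's inequality gives

$$\log\mathbb E\exp(\theta x\xi)\ge\theta^2-\tfrac d2(v^2-1-\log v^2).$$

We also have $\pi\{\langle Y,M\rangle\ge x\}\,\mathbb E\exp(\theta x\xi)\le\exp\Psi(\theta)$. Since $v^2-1=x^2v^2$ and $(\mathbb E\xi)^2\ge d-1$,

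$$\log\pi\{\langle Y,M\rangle\ge x\}\le\tfrac d2\log(1-x^2)+\tfrac12x^2v^2-c(d-1)x^2.$$

The middle term is absorbed by the last because $v^2\le d/C$. ∎

### 4.2. Proof of Theorem 1.4.

Normalize $|X_0|=1$, so that $\|X_0\|=(\chi r)^{-1/2}$ and $1/r\le\chi\le1$. Put

$$\eta:=\max\big(\exp(-c_1/\varepsilon),\ n^{-1/3}r^{-1/2}\big),$$

with $c_1$ small. Then $\eta^2d\ge n^{1/3}$. The hypothesis on $\varepsilon$, with its constant chosen last, makes $\eta/(\varepsilon^2\sqrt\chi)$ as small as we wish.

Let $\Pi$ be the orthogonal projection onto $X_0^\perp$. Rotating $\mathbb R^p$ so that $b$ lies along one axis, we may write

$$\|\mathcal A(W)\|_2^2=\|\mathcal B(\Pi W)\|_2^2+\langle S,W\rangle^2,\qquad S:=\Pi Z+\|b\|_2X_0. \tag{4.2}$$

Here $\mathcal B$ has $p-1$ rows and $Z$ is one further row. All their entries are independent $\mathcal N(0,1/p)$ variables, independent of $\|b\|_2$.

Let $\mathcal G$ consist of those $Y$ that satisfy the bounds of Lemma 4.1(a) and have

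$$|P_{N(Y)}X_0|\ge\beta/2,\qquad |\langle Y,X_0\rangle|\le\eta.$$

By Lemma 4.1 and the identity $\mathbb E\langle Y,X_0\rangle^2=1/(mn)$, we have $\pi(\mathcal G)\ge1/2$. Let $\bar\pi$ be $\pi$ conditioned on $\mathcal G$.

*Step 1: second moment.* Define

$$\varphi(Y):=(1+\eta^{-2})^{(p-1)/2}\exp\Big(-\frac{p\|\mathcal B(Y)\|_2^2}{2\eta^2}\Big).$$

Gaussian integration gives $\mathbb E\varphi(Y)=1$ and

$$\mathbb E\varphi(Y)\varphi(Y')=(1-x^2)^{-(p-1)/2},\qquad x=\frac{|\langle Y,Y'\rangle|}{1+\eta^2}.$$

On the range of $x$ we have $1-x^2\ge\eta^2/2$, and hence $-\log(1-x^2)\le4x^2\log(2/\eta)$. Divide this range into at most $n^C$ intervals of length at most $\eta^2/p$. On each of them the last expectation varies by a bounded factor. By Lemma 4.1(c), the interval starting at $x$ contributes to $\mathbb E(\int\varphi\,d\bar\pi)^2$ at most

$$C(1-x^2)^{-\varepsilon p/2}\exp(-cdx^2)\le C\exp(-cdx^2/2).$$

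The last inequality holds because $\varepsilon\log(2/\eta)\le c_1+\varepsilon$ is small.

So the second moment is at most $n^C$, and pairs with $\langle Y,Y'\rangle\ge1/2$ contribute at most $\exp(-cd)$ to it. By the Paley–Zygmund inequality, $\int\varphi\,d\bar\pi\ge1/2$ with probability at least $n^{-C}$.

*Step 2: many isolated points.* Call $Y\in\mathcal G$ *isolated* if $\|\mathcal B(Y)\|_2\le2\eta$, and if $\|\mathcal B(W)\|_2\ge\varepsilon|W|/4$ for every $W\perp Y$ such that

$$\|W-W_1\|_*\le\varepsilon\sqrt r|W|/20\quad\text{for some }W_1\in T(Y)+\mathbb RX_0. \tag{4.3}$$

Split a standard Gaussian matrix into its components in $T(Y)+\mathbb RX_0$ and in the orthogonal complement. By Jensen's inequality, the second has expected spectral norm at most $2\sqrt n$. So the unit matrices satisfying (4.3) have width at most $\sqrt{d+1}+\varepsilon\sqrt p/10$.

Under the law of $\mathcal B$ weighted by $\varphi(Y)$, the entries of $\mathcal B(Y)$ are independent centred Gaussians of variance at most $\eta^2/p$. The law of $\mathcal B$ on $Y^\perp$ is unchanged. By (2.2), $Y$ is therefore isolated except with weighted probability $2\exp(-c\varepsilon^2p)$, which is smaller than any power of $1/n$.

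By Markov's inequality and Step 1, the following two statements hold together with probability at least $n^{-C}$.

- The measure $\varphi\,d\bar\pi$ gives mass at least $1/4$ to the isolated points.
- Its square gives mass at most $\exp(-cd)$ to the pairs with $\langle Y,Y'\rangle\ge1/2$.

Take a maximal $1/2$-separated set of isolated points, of size $k$. It partitions the isolated points into $k$ cells of diameter at most one. By Cauchy–Schwarz, $1/(16k)\le\exp(-cd)$, so $k$ is exponentially large in $d$.

Divide these points into about $\sqrt k$ groups of about $\sqrt k$ points. The row $Z$ is independent of $\mathcal B$. By Sudakov's minoration [16], the maximum of $\langle Z,Y\rangle$ over a group has mean at least $c\sqrt{(\log k)/p}\ge3c_2$, for a constant $c_2>0$. By concentration and Markov's inequality, with conditional probability at least $1/2$ this maximum exceeds $2c_2$ in at least half of the groups.

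At an exponentially small cost in probability, assume also that (2.3) holds for the operator $(\mathcal B,Z)$ and that $1/2\le\|b\|_2\le2$. Then $|\langle S,W\rangle|\le C|W|$ whenever $\operatorname{rank}W\le3r$. Since $|\langle Y,X_0\rangle|\le\eta$, we have obtained, with probability at least $n^{-C}$, a $1/2$-separated family of $\exp(cd)$ isolated points with $\langle S,Y\rangle\ge c_2$.

*Step 3: a barrier around each point.* For such a $Y$ let $\bar X=\tau Y$, where $\tau=\|b\|_2/\langle S,Y\rangle\in[c,C]$. The matrices $\bar X$ are at distance at least $c$ from each other, and at least $3/4$ from $X_0$. By (4.2),

$$\|\mathcal A(\bar X-X_0)\|_2=\tau\|\mathcal B(\Pi Y)\|_2\le C_4\eta. \tag{4.4}$$

Choose a small constant $c_3$, then a much smaller $c_4$, and put $t=c_4\varepsilon\sqrt\chi$. Let $X=\bar X+\Delta$ have rank at most $r$, with $t/2\le|\Delta|\le t$. Writing $P_N=P_{N(Y)}$, Lemma 3.1 gives $\|P_N\Delta\|_*\le C\sqrt r\,t^2$. Decompose

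$$\Delta=\alpha X_0+\lambda Y+W,\qquad\text{where }\ \Pi\Delta=\lambda Y+W,\quad W\perp Y.$$

Then $|\lambda|\le t$ and $\operatorname{rank}W\le3r$. Pair this decomposition with $P_NX_0$. Since $|P_NX_0|\ge\beta/2$ and $|\langle\Delta,P_NX_0\rangle|\le\|P_N\Delta\|_*\|X_0\|$, we obtain

$$|\alpha|\le C\big(|W|+t^2/\sqrt\chi\big)\le C(|W|+c_4t).$$

If $|W|\le c_3t$, then $|\lambda|\ge t/4$, and

$$|\langle S,\Delta\rangle|\ge c_2t/4-C(|\alpha|+|W|)\ge c_2t/8.$$

If $|W|>c_3t$, then (4.3) holds with $W_1=W-P_N\Delta$. Since $Y$ is isolated,

$$\|\mathcal B(\Pi\Delta)\|_2\ge c_3\varepsilon t/4-2\eta t.$$

In either case $\|\mathcal A(\Delta)\|_2\ge c\varepsilon t$. As $\eta/(\varepsilon t)$ is as small as we wish,

$$\|\mathcal A(X-X_0)\|_2\ge4C_4\eta\qquad\text{if }\operatorname{rank}X\le r\text{ and }t/2\le|X-\bar X|\le t. \tag{4.5}$$

*Step 4: high probability.* Let $\Omega$ be the set of operators that admit $\exp(cd)$ matrices $\bar X$ of rank $r$ and norm at most $C$, separated as above, which satisfy (4.4) and (4.5). We have shown that $\mathbb P(\mathcal A\in\Omega)\ge n^{-C}$.

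By Gaussian isoperimetry [16], with probability tending to one $\mathcal A$ is within Frobenius distance $(\log n)/\sqrt p=o(\eta)$ of $\Omega$. Hence (4.4) and (4.5) hold for $\mathcal A$ itself, with $2C_4\eta$ and $3C_4\eta$ on their right sides.

Minimize $f$ over the matrices of rank at most $r$ within distance $t$ of $\bar X$. The minimum is attained within distance $t/2$ of $\bar X$. The minimizer is therefore a local minimizer on the set of all matrices of rank at most $r$, and its residual is at most $2C_4\eta$. These balls are disjoint and lie at distance at least $1/2$ from $X_0$.

Started from such a minimizer, Algorithm 1 never increases $f$, and by step 4 its moves have length at most $20C_4\eta<t/2$. It therefore cannot cross the shell in (4.5). ∎

## 5. Comparison with other algorithms and guarantees.

*Convex relaxation.* The phase transition of nuclear norm minimization is known exactly [1]. It does not depend on the singular values, and for square matrices of small relative rank it lies near $\rho=1/3$. For decaying spectra, Theorem 1.3(i) therefore proves the advantage of hard thresholding that [24] observed in experiments.

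*Nonconvex methods.* The guarantee for NIHT in [24] assumes that the RIC of order $3r$ is below $1/5$. Later analyses of Riemannian and factored methods [23, 26, 27] obtain the optimal dependence on $r$, with unspecified constant factors and with powers of $\kappa$. The sharp condition for excluding spurious minima by restricted isometry is an RIC of order $2r$ below $1/2$ [17]. None of these results applies near $\rho=1$. In the range of Corollary 1.5, no argument that excludes spurious minima, or that proves convergence from every starting point, could apply.

*Message passing.* Romanov and Gavish [20] report transitions close to the oracle rate for approximate message passing with an optimal singular value shrinker, and conjecture that the counting bound is tight. The state evolution of [4] describes such methods for Lipschitz denoisers and a fixed number of iterations. Theorem 1.2 gives less precise information, but it allows discontinuous maps such as $H_r$ and a number of iterations proportional to $d$.

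*Origins of the methods.* Revealing a Gaussian matrix along adaptively chosen directions is the conditioning technique of Bolthausen [7] and of Bayati and Montanari [3]. Arguments of this kind limit what first order methods can achieve [8], and lower bounds on matrix-vector queries are proved in [22]. The idea that algorithms cannot cross an intermediate distance is akin to the overlap gap arguments of Huang and Sellke [12] for Lipschitz algorithms. Here a hardness statement is used to prove that an algorithm succeeds, since the points that are hard to find are the traps. That gradient flow can succeed among spurious minima was predicted for a matrix-tensor model, by methods of statistical physics, in [21].

In Section 3, the passage from sufficient decrease to a linear rate is the scheme of [2]. The far case resembles the analysis of hard thresholding with a relaxed rank in [14], and decay was known to help greedy sparse recovery [9]. Identity (4.1) is a Gaussian form of the classical monotonicity formula for minimal submanifolds.

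## 6. Conclusions.

Near the oracle rate, the rank constrained least squares problem has exponentially many almost exact solutions far from the measured matrix. For fixed $\rho$ close to one, finding any of them takes a constant fraction of the products needed to read the whole sensing operator. A small residual therefore certifies an accurate answer for every iterative method within that budget, and for decaying spectra this is enough to make NIHT converge.

The results do not account for all of the experiments in [24]. They concern Gaussian sensing and not entry sensing, they use backtracking, and their exponents are too large to predict behaviour at practical sizes. For the nearly flat spectra tested in [24], Theorems 1.2, 1.3(ii) and 1.4 apply, but Theorem 1.3(i) does not. We have not proved that the residual of NIHT reaches the level required by part (ii) for those matrices, and the location of its phase transition there remains open.
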